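# Necessary and sufficient conditions for Poisson and Gaussian approximation of weighted local empirical processes on Vapnik–Chervonenkis classes

Claude

*Autonomous unpublished manuscript*

We study the weighted local empirical process indexed by a countable Vapnik–Chervonenkis class of sets. We assume that the sets of bounded weight have a union of finite limiting measure, and that the normalized mean measures converge there in a suitable sense. In this setting we give deterministic conditions that are necessary and sufficient for weighted approximation by Poisson processes and by Wiener processes. They replace the sufficient integral and domination conditions of Einmahl (1995). The main tool is a two-sided estimate of the expected weighted supremum in terms of a single density on the sample space. If the mean measures are dominated by a multiple of their limit and the weights are bounded away from zero, the condition for Poisson approximation implies the condition for Gaussian approximation at every intermediate rate.

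*Mathematics Subject Classification:* 60F17, 60G55, 60G15, 62G30.

*Running head:* Weights for local empirical processes.

## 1 Introduction

Let $F_n$ be the empirical distribution function of $n$ independent uniform-(0,1) variables, and let $k_n\ge1$ with $k_n/n\to0$. The tail empirical process $k_n^{-1/2}(nF_n(tk_n/n)-tk_n)$ is close to a centered Poisson process if $k_n=1$, and to a Wiener process if $k_n\to\infty$. An integral test decides whether this remains true after division by a monotone weight.

Einmahl (1995), who also describes the history of these results, extended them to sets. Let $(S,\mathcal S)$ be a Polish space with its Borel sets. For each $n$ let $X_{n,1},\dots,X_{n,n}$ be i.i.d. with law $P_{(n)}$ and empirical measure $P_n$. Put

$$\mu_n=nP_{(n)}/k_n,\qquad v_n=k_n^{-1/2}\,n(P_n-P_{(n)}).$$

The measures $\mu_n$ will converge locally to a $\sigma$-finite measure $\mu$. Given a Vapnik–Chervonenkis (VC) class $\mathcal A\subset\mathcal S$ and a weight $q:\mathcal A\to(0,\infty)$, write

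$$E(u)=\bigcup\{A\in\mathcal A:q(A)\le u\},\qquad \lambda(u)=\mu(E(u)),\qquad \lambda^{\leftarrow}(y)=\inf\{u:\lambda(u)\ge y\}.$$

Einmahl's Theorems 2.1 and 3.1 approximate $v_n/q$ uniformly on $\mathcal A$. Besides regularity and local convergence, they require his conditions (A.5) and (A.9):

$$\int_1^\infty\frac1y\exp\Big(-c\frac{\lambda^{\leftarrow}(y)^2}{y}\Big)dy<\infty\quad\text{for all }c>0,\tag{1.1}$$

$$\mu_n(E(u))\le\Lambda\lambda(u)\quad\text{for some }\Lambda,\text{ all }u>0\text{ and all large }n.\tag{1.2}$$

These conditions involve only the unions $E(u)$, and they force $\lambda(u)=o(u^2)$. They can be far from necessary. For the windows $(t,t+1]$ and Lebesgue measure they require a weight growing faster than $t^{1/2}$, although $\log t$ suffices. For somewhat smaller weights the answer depends on $k_n$; see Corollary 3.2.

We shall determine exactly when the approximations hold, assuming that $\lambda$ is finite and that $\mu_n$ converges locally. To a density $\rho$ on $S$ and a set $A$ we attach an integral $\Gamma(A)$ and the escape time $J_k(A)$ of a scalar recursion. Roughly, the approximation holds if and only if $\rho$ can be chosen so that $\Gamma+k_n^{-1/2}J_{k_n}$ is negligible relative to $q$ on the sets of extreme weight. No monotonicity of $q$ and no geometric structure of $\mathcal A$ is needed.

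For a fixed distribution, Alexander (1987b) found necessary and sufficient conditions for the weighted central limit theorem on VC classes, with regularity of the limiting Gaussian process as one of the conditions. Giné and Koltchinskii (2006) study weights through local envelopes. For triangular arrays, Alexander (1987a), U. Einmahl and Mason (1997) and Arcones (1999) prove limit theorems under envelope and entropy assumptions.

For general index classes, the expected supremum of a Poisson or empirical process splits into a chaining part and the expected supremum of a positive process; see Bednorz and Martynek (2022) and Talagrand (2021, Theorem 6.8.3). Talagrand (2006) and Park and Pham (2024) describe the positive part by covering the event that it is large with a family of simple events. These theorems need no VC assumption, but they optimize over decompositions of the class and over covers in the space of configurations. Our contribution is that for VC classes one function on $S$, and an explicit formula for each set, account for both parts and for arbitrary weights.

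Sections 2 and 3 contain the Poisson and the Gaussian results, with corollaries and their proofs. The main results are proved in section 4.

## 2 Approximation with Poisson processes

We use the following assumptions.

(B.1) $\mathcal A$ is countable and has VC dimension at most $v$.

(B.2) $\lambda(u)<\infty$ for all $u>0$.

Countability serves to avoid measurability questions. Suppose an uncountable class has a countable subclass $\mathcal D$ such that each $A$ is a pointwise limit of sets $D_m\in\mathcal D$ with $q(D_m)\to q(A)$. Under (B.2) the approximation errors in (2.9) and (3.2) are then the same on both classes, with continuous Wiener processes in (3.2), and the theorems apply through $\mathcal D$.

The letters $C$ and $C_v$ denote positive constants, absolute and depending only on $v$ respectively, which may change from line to line. For $\mathcal C\subset\mathcal A$ put

$$\|f\|_{\mathcal C}=\sup_{A\in\mathcal C}|f(A)|/q(A),$$

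an empty supremum being 0. We abbreviate $\{A\in\mathcal A:q(A)>u\}$ to $\{q>u\}$, and similarly for other ranges.

A *density for $\mu$* is a measurable $\rho\ge0$ with $\int\rho\,d\mu\le1$. For a set $A$ of finite measure define

$$s_A(h)=\mu\{x\in A:\mu(A)\rho(x)<e^{-h}\},\qquad h\ge0,$$

$$\Gamma(A)=\mu(A)^{1/2}+\int_0^\infty\Big(\frac{s_A(h)}{h}\Big)^{1/2}dh.\tag{2.1}$$

For $k\ge1$ consider the recursion

$$h_0=1,\qquad h_{t+1}=h_t+\log\Big(e+\frac{h_t}{k\,s_A(h_t)}\Big),\tag{2.2}$$

where $h_{t+1}=\infty$ if $s_A(h_t)=0$. Set

$$J_k(A)=\inf\{t:h_t=\infty\},\qquad \Phi_k(A)=\Phi_k(A;\mu,\rho)=\Gamma(A)+k^{-1/2}J_k(A).$$

Thus $1\le J_k\le\infty$, and a null set has $\Phi_k=k^{-1/2}$. The definitions give

$$\Phi_1(A;k\mu,\rho/k)=k^{1/2}\Phi_k(A;\mu,\rho).\tag{2.3}$$

To estimate these quantities we use

$$\phi(h,s)=\sqrt{hs}+\frac{h}{\log(e+h/s)},\qquad h,s>0.$$

This function is nondecreasing in both arguments and subadditive in $h$. Multiplying either argument by $c\ge1$ multiplies it by at most $c$.

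**LEMMA 2.1.** *We have*

$$\phi(1+\log(s/b),b)\le2+3\sqrt s,\qquad 0<b\le s.\tag{2.4}$$

*Further, let $\sigma=\mu(A)\in(0,\infty)$ and $a,k\ge1$.*

*(a) If $\sigma\rho\ge e^{-a}$ on $A$, then $\Phi_k(A)\le Ck^{-1/2}(1+\phi(a,k\sigma))$.*

*(b) If $\int_A\rho\,d\mu\le e^{-a}/2$, then $\Phi_k(A)\ge C^{-1}k^{-1/2}\phi(a,k\sigma)$.*

*(c) Replacing $\rho$ by a density $\rho'\ge e^{-b}\rho$, $b\in\mathbb N$, increases $\Gamma(A)$ by at most $2\sqrt{b\sigma}$ and $J_k(A)$ by at most $b$.*

*(d) $J_k(A)\le(2+\log k)J_1(A)$.*

Let $N$ be a Poisson process with mean measure $\mu$. The next result determines the size of its weighted supremum.

**PROPOSITION 2.1.** *Assume (B.1) and $\mu(A)<\infty$ for all $A\in\mathcal A$. For every weight $q$,*

$$C^{-1}\inf_\rho\|\Phi_1\|_{\mathcal A}\le \mathbb E\|N-\mu\|_{\mathcal A}+\|1\|_{\mathcal A}\le C_v\inf_\rho\|\Phi_1\|_{\mathcal A},\tag{2.5}$$

*where $\rho$ ranges over the densities for $\mu$. The first inequality does not require the VC property.*

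Since $|v_n(A)|=|v_n(S\setminus A)|$, the corresponding quantity for the sample is

$$\Delta_n(\mathcal C)=\inf_\rho\ \sup_{A\in\mathcal C}\frac{\min\{\Phi_{k_n}(A;\mu_n,\rho),\ \Phi_{k_n}(S\setminus A;\mu_n,\rho)\}}{q(A)},\tag{2.6}$$

where $\rho$ now ranges over the densities for $\mu_n$.

**PROPOSITION 2.2.** *Assume (B.1). For all $n$, $k_n\ge1$ and $\mathcal C\subset\mathcal A$,*

$$C^{-1}\Delta_n(\mathcal C)\le\mathbb E\|v_n\|_{\mathcal C}+k_n^{-1/2}\|1\|_{\mathcal C}\le C_v\Delta_n(\mathcal C).\tag{2.7}$$

*If also (B.2) holds and $\mu_n\le\Lambda\mu$ with $\Lambda\in\mathbb N$, then for every density $\rho$ for $\mu$*

$$\Delta_n(\mathcal C)\le C_v\Lambda\,\|\Phi_{k_n}(\cdot\,;\mu,\rho)\|_{\mathcal C}.\tag{2.8}$$

For the main theorem of this section we retain Einmahl's local conditions (A.8) and (A.10):

(B.3) for every $u>0$, $\ \sup_{B\in\mathcal S,\,B\subset E(u)}|\mu_n(B)-\mu(B)|\to0$ and $\|\mu_n-\mu\|_{\{q\le u\}}\to0$.

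**THEOREM 2.1.** *Let $k_n=1$ and assume (B.1)–(B.3). There exist Poisson processes $N_n$ with mean measure $\mu$, on an enlargement of the probability space, such that*

$$\|v_n-(N_n-\mu)\|_{\mathcal A}\to_P0,\tag{2.9}$$

*if and only if*

$$\lim_{u\to\infty}\limsup_{n\to\infty}\Delta_n(\{q>u\})=0.\tag{2.10}$$

**COROLLARY 2.1.** *In the setting of Theorem 2.1, suppose that $\mu_n\le\Lambda\mu$ for all large $n$. Then (2.9) can be achieved if and only if there is a density $\rho$ for $\mu$ with*

$$\Gamma(A)+J_1(A)=o(q(A))\quad\text{as }q(A)\to\infty.\tag{2.11}$$

**COROLLARY 2.2.** *Let $k_n\ge1$ be arbitrary and $0<\sigma_m\le\lambda_m<\infty$. Suppose that, for all large $n$ and all $m\ge1$, we have $\mu_n(E(2^m))\le\lambda_m$, and $\mu_n(A)\le\sigma_m$ whenever $q(A)\le2^m$. If*

$$\sum_m\frac{\lambda_m}{\sigma_m}\exp\big(-c\min\{2^m,4^m/\sigma_m\}\big)<\infty\quad\text{for all }c>0,\tag{2.12}$$

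*then (2.10) holds. In particular, (B.2), (1.1) and (1.2) imply (2.10).*

**PROOF OF COROLLARY 2.1.** Sufficiency follows from (2.8). Conversely, assume (2.10). By (B.3), the finite-dimensional distributions of $v_n$ converge to those of $N-\mu$. Hence (2.7) and Fatou's lemma, applied to finite subclasses, give $\mathbb E\|N-\mu\|_{\{q>u\}}\to0$ as $u\to\infty$.

By (2.5) there are $u_i$ and densities $\rho_i$ such that $\Phi_1(A;\mu,\rho_i)\le q(A)/i$ when $q(A)>u_i$. In particular $\mu(A)^{1/2}=o(q(A))$. For $\rho=\sum_{i\ge1}2^{-i}\rho_i$, Lemma 2.1(c) gives

$$\Phi_1(A;\mu,\rho)\le q(A)/i+2\sqrt{i\mu(A)}+i,\qquad q(A)>u_i.$$

As $i$ is arbitrary, (2.11) follows. $\square$

**PROOF OF COROLLARY 2.2.** Write $b_m=\min\{2^m,4^m/\sigma_m\}$. By (2.12), $b_m\to\infty$, so $\sigma_m=o(4^m)$. Fix $c>0$. For large $m_0$,

$$\rho=\sum_{m\ge m_0}\sigma_m^{-1}e^{-cb_m}1_{E(2^m)}$$

is a density for every $\mu_n$ with $n$ large. Let $2^{m-1}<q(A)\le2^m$ with $m\ge m_0$. If $\mu_n(A)>0$, apply Lemma 2.1(a) with $a=cb_m+1+\log(\sigma_m/\mu_n(A))$, and then (2.4). This gives

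$$\Phi_{k_n}(A;\mu_n,\rho)\le C\big(1+\sqrt{\sigma_m}+(\sqrt c+c)2^m\big),$$

which also holds for null sets. The left side of (2.10) is therefore at most $C(\sqrt c+c)$. Let $c\downarrow0$.

Under (1.1) and (1.2) take $\sigma_m=\lambda_m=\Lambda(1+\lambda(2^m))$. It suffices to show that $\sum_m\exp(-c4^m/(1+\lambda(2^m)))<\infty$ for all $c>0$. Put $z_j=\lambda^{\leftarrow}(2^j)^2/2^j$. Splitting (1.1) into dyadic intervals shows that $\sum_je^{-cz_j}<\infty$ for all $c>0$. An index $m$ with $2^j\le\lambda(2^m)<2^{j+1}$ satisfies $2^m\ge\lambda^{\leftarrow}(2^j)$. For large $j$, these indices together contribute at most

$$\sum_{i\ge0}e^{-c4^iz_j/4}\le2e^{-cz_j/4}.$$

The indices for which $\lambda(2^m)$ lies below a fixed bound contribute a finite amount. $\square$

**DISCUSSION OF THE RESULTS.** Corollary 2.2 recovers Einmahl's sufficient condition. It also permits $\lambda(u)=e^{o(u)}$, for instance when the $\sigma_m$ are bounded. With $q\equiv1$, Proposition 2.2 determines $1+n\,\mathbb E\sup_A|P_n(A)-P_{(n)}(A)|$, up to a factor depending on $v$, for every distribution and every sample size.

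The VC assumption cannot be removed from the upper bound in (2.5). If $\mathcal A$ shatters $m$ points, let $\mu$ be counting measure on them, $\rho=1/m$ and $q\equiv1$. Then $\Phi_1\le C\sqrt m$ by Lemma 2.1, whereas $\mathbb E\|N-\mu\|_{\mathcal A}\ge m/e$.

Nor can $J_1(A)$ be replaced by its continuous analogue

$$I(A)=\int_1^\infty\frac{dh}{\log(e+h/s_A(h))}.$$

Consider a tree of height $d$ in which each vertex at depth $j-1$ has $m_j$ children, each of mass $1/m_j$. The root has mass zero. The paths from the root to a leaf form a class of VC dimension 1. Choosing an occupied child whenever possible shows that $\mathbb E\sup_AN(A)\ge(1-e^{-1})d$. Now take $\rho=2^{-j}/(m_1\cdots m_{j-1})$ at depth $j$. If $m_1=2$ and the $m_j$ increase fast enough, then $\mu(A)\le1$ and $\Gamma+I$ is bounded uniformly in $d$.

## 3 Approximation with Gaussian processes

From now on $W$ is a Wiener process with time $\mu$, that is, a centered Gaussian process with covariance $\mu(A\cap A')$. It is governed by $\Gamma$ alone.

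**PROPOSITION 3.1.** *Under the assumptions of Proposition 2.1,*

$$C^{-1}\inf_\rho\|\Gamma\|_{\mathcal A}\le\mathbb E\|W\|_{\mathcal A}\le C_v\inf_\rho\|\Gamma\|_{\mathcal A}.\tag{3.1}$$

The local condition for this section is:

(B.4) for every $u>0$, $\ \limsup_n\mu_n(E(u))<\infty$ and $\sup_{A,A'\in\{q\le u\}}|\mu_n(A\cap A')-\mu(A\cap A')|\to0$.

Both large and small weights now matter. For $u\ge1$ put

$$\mathcal C_n(u)=\{q>u\}\cup\{uk_n^{-1/2}<q<1/u\}.$$

**THEOREM 3.1.** *Let $k_n\to\infty$ and $k_n/n\to0$, and assume (B.1), (B.2) and (B.4). There exist Wiener processes $W_n$ with time $\mu$, on an enlargement of the probability space, such that*

$$\|v_n-W_n\|_{\mathcal A}\to_P0,\tag{3.2}$$

*if and only if*

$$\lim_{u\to\infty}\limsup_{n\to\infty}\Delta_n(\mathcal C_n(u))=0\tag{3.3}$$

*and, for every $u\ge1$,*

$$k_n\mu_n\big(E(uk_n^{-1/2})\big)\to0,\qquad k_n^{1/2}\|\mu_n\|_{\{q\le uk_n^{-1/2}\}}\to0.\tag{3.4}$$

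*In that case $\|v_n\|_{\mathcal A}\to_d\|W\|_{\mathcal A}$, and the limit is finite almost surely. If $\inf q>0$, conditions (3.3) and (3.4) reduce to (2.10).*

**COROLLARY 3.1.** *In the setting of Theorem 3.1, suppose that $\inf q>0$ and that $\mu_n\le\Lambda\mu$ for all large $n$. Suppose that, for some density for $\mu$,*

$$\Gamma(A)=o(q(A))\quad\text{and}\quad J_1(A)=O(q(A))\quad\text{as }q(A)\to\infty.$$

*Then (3.2) can be achieved, however slowly $k_n$ increases. In particular, the Poisson condition (2.11) is sufficient.*

**COROLLARY 3.2.** *Let the $X_{n,i}$ be uniform on $(0,n/k_n)$ and let $\mu$ be Lebesgue measure on $[0,\infty)$. Let $\mathcal A$ consist of the windows $A_t=(t,t+1]$, $t\ge0$ rational, with $q(A_t)=\log^\alpha(e+t)$, $\alpha>0$. Write $\ell_n=\log(n/k_n)$.*

*(i) If $k_n=1$, then (2.9) can be achieved if and only if $\alpha\ge1$.*

*(ii) If $k_n\to\infty$ and $k_n/n\to0$, then (3.2) can be achieved if and only if $\alpha>1/2$ and $k_n^{1/2}\ell_n^{\alpha-1}\log(e+\ell_n/k_n)\to\infty$.*

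**PROOF OF COROLLARY 3.1.** By (2.8) and Lemma 2.1(d),

$$\Delta_n(\{q>u\})\le C_v\Lambda\Big(\|\Gamma\|_{\{q>u\}}+\frac{2+\log k_n}{k_n^{1/2}}\|J_1\|_{\{q>u\}}\Big).$$

Let $n\to\infty$ and then $u\to\infty$. $\square$

**PROOF OF COROLLARY 3.2.** Each $E(u)$ is bounded, so (B.2)–(B.4) hold. As $q\ge1$, in both cases we must decide when (2.10) holds. In both cases the stated condition is equivalent to

$$k_n^{-1/2}\phi(\ell_n,k_n)=o(\ell_n^\alpha).\tag{3.5}$$

Put $T=n/k_n$. For large $n$ there are at least $T/3$ disjoint windows in $[T/2,T]$, and their weights are asymptotic to $\ell_n^\alpha$. Any density for $\mu_n$ has integral at most $3/T$ over one of them. By Lemma 2.1(b), this window has $\Phi_{k_n}\ge C^{-1}k_n^{-1/2}\phi(\ell_n,k_n)$. So does its complement, for which $\Phi_{k_n}\ge\sqrt{T-1}$. Hence (3.5) is necessary.

Conversely, assume (3.5), so that $\alpha>1/2$. Windows with $t\ge T$ are $\mu_n$-null and can be ignored. For the others use (2.8) with $\rho(x)=(1+x)^{-2}$. Writing $y=\log(e+t)$, Lemma 2.1(a) gives

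$$\frac{\Phi_{k_n}(A_t)}{q(A_t)}\le C\Big(y^{1/2-\alpha}+\frac{y^{1-\alpha}}{k_n^{1/2}\log(e+y/k_n)}\Big).$$

If $\alpha<1$, the last term is at most a constant, depending on $\alpha$, times its value at $y=\ell_n$, and that value tends to 0. If $\alpha\ge1$, the term is at most $k_n^{-1/2}/\log(e+y/k_n)$. In either case (2.10) follows. $\square$

**DISCUSSION OF THE RESULTS.** Einmahl's Gaussian theorem has two versions. Under his (A.11) the weights exceed 1, and the result follows from Theorem 3.1 and Corollary 2.2. His (A.12) admits small weights by assuming a weighted central limit theorem and local equality of $\mu_n$ and $\mu$. Theorem 3.1 assumes neither.

Corollary 3.2 is an elementary example of the Erdős–Rényi phenomenon for increments. It shows that a necessary and sufficient condition must involve $k_n$, so that no condition on $W$ and $\lambda$ alone could serve. Our theorems concern convergence in probability, and we make no claim about rates.

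## 4 Proofs of the main results

When $A$ and $\rho$ are fixed we write

$$\sigma=\mu(A),\quad w(x)=-\log(\sigma\rho(x)),\quad s=s_A,\quad J=J_1(A),\quad\delta(h)=\log(e+h/s(h)).$$

Thus $s(h)=\mu(A\cap\{w>h\})$. The step size $\delta$ is nondecreasing and takes values in $[1,\infty]$. Consequently the recursion is monotone in its starting point, and $p$ steps from $h$ reach at least $h+p\delta(h)$. Also

$$h\le1+J\delta(h)\quad(h\ge1),\qquad\int_1^\infty\frac{dh}{\delta(h)}\le J.\tag{4.1}$$

For the first inequality, note that the recursion passes $h$ in at most $J$ steps, each of size at most $\delta(h)$. For the second, each step contributes at most 1 to the integral.

**PROOF OF LEMMA 2.1.** In (2.4) put $y=1+\log(s/b)$. Then $by=sye^{1-y}\le s$. If $y\ge2+2\log^+s$, then $\log(e+y/b)\ge y-1-\log^+s\ge y/2$. Otherwise $y\le2+2\sqrt s$. This proves (2.4).

By (2.3) we may take $k=1$ in (a)–(c).

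(a) Here $s(a)=0$, so $\Gamma\le3\sqrt{a\sigma}$. Put $L=\log(e+a/\sigma)$ and $t=\lceil2a/L\rceil$. Then $\log(e+t/\sigma)\ge L-\log L\ge L/2$. Since $h_t\ge t$, we get $h_{2t}\ge t\log(e+t/\sigma)\ge a$. Hence $J\le2t+1$.

(b) Markov's inequality gives $s(a)\ge\sigma/2$. Hence $\Gamma\ge\sqrt{a\sigma}$, and (4.1) gives $a\le2J\log(e+2a/\sigma)$.

(c) The new profile is at most $\sigma$ for $h<b$, and at most $s(h-b)$ for $h\ge b$. This gives the bound for $\Gamma$. By induction the new recursion satisfies $h'_{t+b}\ge h_t+b$, which gives the bound for $J$.

(d) We have $\log(e+y)\le(1+\log k)\log(e+y/k)$. So $\lceil1+\log k\rceil$ steps with parameter $k$ go at least as far as one step with parameter 1. $\square$

We need three known inequalities. The first is the maximal inequality of Giné and Guillou (2001, Proposition 2.1), specialized to sets. The second follows from Reynaud-Bouret (2003, Corollary 2); atoms can be removed by passing to $S\times[0,1]$. The third is the Hoffmann-Jørgensen inequality, as in Ledoux and Talagrand (1991, Proposition 6.8).

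**FACT 4.1.** Let $\mathcal B$ be countable with VC dimension at most $v$, let the $Y_i$ be i.i.d. with law $Q$, and let $\sup_{\mathcal B}Q(B)\le p$, $0<p\le1$. Then

$$\mathbb E\sup_{B\in\mathcal B}\Big|\sum_{i\le m}(1_B(Y_i)-Q(B))\Big|\le C_v\big(\sqrt{mp\log(e/p)}+\log(e/p)\big).$$

**FACT 4.2.** Let $\mathcal B$ be a countable class of subsets of a set of finite measure, with $\sup_{\mathcal B}\mu(B)\le s$, and let $Y=\sup_{\mathcal B}|N(B)-\mu(B)|$. Then, for $x>0$,

$$\mathbb P\big(Y>2\mathbb EY+C(\sqrt{sx}+x)\big)\le e^{-x}.$$

**FACT 4.3.** Let $\xi_1,\dots,\xi_n$ be independent symmetric processes on a countable set, each of supremum norm at most $b$. If $\mathbb P(\|\sum\xi_i\|>t)\le1/24$, then $\mathbb E\|\sum\xi_i\|\le6(b+t)$.

The next two lemmas lead to the upper bound in (2.5). They combine the ghost sample argument of Vapnik and Chervonenkis with the slicing used for ratio inequalities, as in Giné and Koltchinskii (2006).

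**LEMMA 4.1.** *Let $\mathcal B$ be a countable class of subsets of $R$, of VC dimension at most $v$. Suppose that $\sup_{\mathcal B}\mu(B)\le s$ and $\mu(R)\le se^h$, where $s>0$ and $h\ge1$. Then $Y=\sup_{\mathcal B}|N(B)-\mu(B)|$ satisfies*

$$\mathbb EY\le C_v(\sqrt{hs}+h),\qquad\mathbb P(Y>C_v\phi(h,s))\le3e^{-h}.\tag{4.2}$$

**PROOF.** Assume $\mu(R)>0$. Condition on $N(R)$ and apply Fact 4.1 with $p=\min\{1,s/\mu(R)\}\ge e^{-h}$. Changing the centering costs at most $p\,\mathbb E|N(R)-\mu(R)|\le\sqrt s$. This proves the first bound. If $h\le s$, the second follows from Fact 4.2.

Suppose that $\beta=h/s>1$. Obtain $N$ on $R$ from a Poisson process $\widehat N$ with mean $\beta\mu$ by retaining each point with probability $1/\beta$. By the case just treated and Markov's inequality, outside an event of probability $2e^{-h}$,

$$\sup_{\mathcal B}\widehat N(B)\le C_vh,\qquad\widehat N(R)\le e^{3h}.$$

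For such a realization, Sauer's lemma shows that $\mathcal B$ has at most $(1+e^{3h})^v\le e^{4vh}$ traces on the points of $\widehat N$. With $\theta=\log(e+\beta)$,

$$\mathbb E\big(e^{\theta N(B)}\mid\widehat N\big)\le\exp\big(\widehat N(B)(e^\theta-1)/\beta\big)\le e^{C_vh}.$$

A union bound gives $\sup_{\mathcal B}N(B)\le C_vh/\theta$ with conditional probability at least $1-e^{-h}$. Finally, $\mu(B)\le s\le\sqrt{hs}$. $\square$

**LEMMA 4.2.** *Let $\rho$ be a density for $\mu$. Let $\mathcal B$ be countable, of VC dimension at most $v$, with $\mu(B)>0$ and $\inf_B\rho>0$ for each $B\in\mathcal B$. Put $H(B)=1-\log(\mu(B)\inf_B\rho)\ge1$. Then*

$$\mathbb E\sup_{B\in\mathcal B}\frac{|N(B)-\mu(B)|}{\phi(H(B),\mu(B))}\le C_v.$$

**PROOF.** For $m\in\mathbb Z$ and $j\ge1$ let

$$\mathcal B_{m,j}=\{B\in\mathcal B:e^{m-1}<\mu(B)\le e^m,\ j\le H(B)<j+1\}.$$

Its members lie in $\{\rho>e^{-m-j}\}$, a set of measure at most $e^{m+j}$.

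The set $\{\rho>2e^{1-m}\}$ has measure at most $e^{m-1}/2$. So if $\mathcal B_{m,j}$ is nonempty, then $U_m=\{e^{-m-j}<\rho\le2e^{1-m}\}$ has measure at least $e^{m-1}/2$, and $\int_{U_m}\rho\,d\mu\ge e^{-j-1}/2$. For fixed $j$, a point belongs to at most $j+2$ of the $U_m$. Hence at most $2(j+2)e^{j+1}$ of the classes $\mathcal B_{m,j}$ are nonempty.

For $x\ge1$ apply Lemma 4.1 to each of them, with $s=e^m$ and $h=2jx$. On $\mathcal B_{m,j}$ we have $\phi(2jx,e^m)\le2ex\,\phi(H(B),\mu(B))$. The supremum in the lemma therefore exceeds $C_vx$ with probability at most

$$\sum_{j\ge1}6(j+2)e^{j+1-2jx}\le Ce^{-x}.$$

Integrate over $x$. $\square$

For the lower bound we add random points to $N$ and compare the resulting law with that of $N$. Related ideas appear in the second moment argument of Talagrand (2006), the planting argument of Mossel, Niles-Weed, Sun and Zadik (2022), and the information-theoretic lower bounds of Zadik (2026) and Liu and Zadik (2026). Here the density is built from the influence of a single point on the supremum, and points are added in order of decreasing density.

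**LEMMA 4.3.** *Let $\mathcal C$ be a nonempty countable class of sets of finite measure with $\mathbb E\sup_{\mathcal C}|N(A)-\mu(A)|\le M$, where $M\ge1$. Then $\sup_{\mathcal C}\mu(A)\le CM^2$. Moreover there is a measurable $r:S\to[0,1]$ with $\int r\,d\mu\le CM^2$ and the following property. If $A\in\mathcal C$, $\sigma=\mu(A)>0$, $a\ge1$, and the density $\rho$ satisfies $\sigma\rho\ge e^{-a}r$, then*

$$\Phi_1(A;\mu,\rho)\le C\Big(M+\sqrt{a\sigma}+\frac a{\log(e+1/\sigma)}\Big).\tag{4.3}$$

**PROOF.** Let $Y$ be Poisson, or binomial with success probability at most $1/2$. Hölder's inequality and the fourth central moment give

$$\mathbb E|Y-\mathbb EY|\ge C^{-1}(\mathbb EY)^{1/2}\quad\text{if }\mathbb EY\ge1.\tag{4.4}$$

This proves the first assertion.

*Step 1: the function $r$.* For a point configuration $\eta$ put

$$Z(\eta)=\sup_{A\in\mathcal C}(\eta(A)-\mu(A)),\qquad\nabla_xZ(\eta)=Z(\eta+\delta_x)-Z(\eta),$$

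where $\delta_x$ is the unit mass at $x$. The variable $Z(N)$ is a.s. finite, and $0\le\nabla_xZ\le1$ wherever $Z$ is finite. Define $r(x)=\mathbb E\nabla_xZ(N)$.

If $A$ attains $Z(\eta)$ within $\varepsilon$, then $Z(\eta)-Z(\eta-\delta_x)\le1_A(x)+\varepsilon$ for each point $x$ of $\eta$. Sum over finitely many points and let $\varepsilon\downarrow0$. It follows that the sum over all points is at most $\sup_{\mathcal C}\eta(A)$. The Mecke formula (Last and Penrose (2018), Theorem 4.1) now gives

$$\int r\,d\mu=\mathbb E\sum_{x\in N}\big(Z(N)-Z(N-\delta_x)\big)\le M+\sup_{\mathcal C}\mu(A)\le CM^2.$$

*Step 2: adding points.* Fix $A$, $a$ and $\rho$ as in the statement. Let $B_1,\dots,B_t\subset A$ have positive measure. Take $y_i$ with law $\mu(\cdot\cap B_i)/\mu(B_i)$, independent of each other and of $N$, and put $\eta_i=N+\delta_{y_1}+\dots+\delta_{y_i}$. Let $K_i$ be the relative entropy of the law of $\eta_i$ with respect to that of $N$, so that $K_0=0$.

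By the multivariate Mecke formula (Last and Penrose (2018), Theorem 4.4), the likelihood ratio at $\eta$ is the sum of $\prod_{l\le i}1_{B_l}(z_l)/\mu(B_l)$ over the ordered $i$-tuples $(z_l)$ drawn without replacement from the points of $\eta$. It is therefore at most $\prod_{l\le i}\eta(B_l)/\mu(B_l)$. By Jensen's inequality,

$$K_i\le\sum_{l\le i}\log\Big(1+\frac{n_{l,i}}{\mu(B_l)}\Big),\qquad n_{l,i}=\#\{j\le i:B_j\cap B_l\ne\emptyset\}.\tag{4.5}$$

We claim that $t\le2M$ whenever there are numbers $g_i$ with

$$B_i\subset\{w>g_i\},\qquad g_i\ge\max\{2a,\ 4(K_{i-1}+1)\},\qquad1\le i\le t.\tag{4.6}$$

Indeed, put $\theta=2(K_{i-1}+1)$. For $x\in B_i$ we have $r(x)\le e^{a-g_i}\le e^{-\theta}$. Convexity gives $\mathbb Ee^{\theta\nabla_xZ(N)}\le1+(e^\theta-1)r(x)\le2$. The variational inequality for relative entropy yields

$$\mathbb E\nabla_xZ(\eta_{i-1})\le(K_{i-1}+\log2)/\theta\le\tfrac12.$$

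Since all added points lie in $A$,

$$t=\mathbb E(\eta_t(A)-\mu(A))\le\mathbb EZ(\eta_t)\le M+t/2.$$

This proves the claim.

*Step 3: the bound for $J$.* Put $g_1=8a$. As long as $s(g_i)>0$, put $B_i=A\cap\{w>g_i\}$ and $g_{i+1}=g_i+8\delta(g_i)$. We have $g_l\ge l$ and $\sum_{l\le i}\log(i/l)\le i$. Hence (4.5) gives

$$K_i\le\sum_{l\le i}\big(\delta(g_l)+\log(i/l)\big)\le2\sum_{l\le i}\delta(g_l)=\frac{g_{i+1}-g_1}4.$$

Thus (4.6) holds, and there are at most $2M$ indices with $s(g_i)>0$.

Every step of (2.2) with $k=1$ has size at least $\log(e+1/\sigma)$. Once this recursion has reached $g_i$, eight more steps take it to $g_{i+1}$ or beyond. Therefore

$$J\le\Big\lceil\frac{8a}{\log(e+1/\sigma)}\Big\rceil+16M+1.\tag{4.7}$$

In particular, $w$ is essentially bounded above on $A$.

*Step 4: the bound for $\Gamma$.* For $j\ge0$ put

$$u_j=2^j\cdot8a,\qquad D_j=A\cap\{u_j<w\le u_{j+1}\},\qquad d_j=\mu(D_j).$$

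Since $\sqrt{s(u_j)}\le\sum_{l\ge j}\sqrt{d_l}$, interchanging sums gives

$$\Gamma(A)\le C\sqrt{a\sigma}+4\sum_j\sqrt{u_jd_j}.\tag{4.8}$$

Apply Step 2 to the sequence in which $D_j$ is repeated $t_j=\lfloor\sqrt{u_jd_j}/4\rfloor$ times, in increasing order of $j$. While points are being added to $D_j$, (4.5) bounds the relative entropy by

$$\sum_{l\le j,\ t_l>0}t_l^2/d_l\le u_j/8.$$

As $u_j\ge8a$, condition (4.6) holds with threshold $u_j$. So $\sum_jt_j\le2M$.

At most $J$ indices satisfy $u_j\le4J$. They contribute at most $8M+4J$ to the sum in (4.8). If $u_j>4J$, then (4.1) gives $\delta(u_j)\ge3u_j/(4J)\ge3$, and hence

$$d_j\le s(u_j)\le2u_je^{-3u_j/(4J)}.$$

These indices contribute at most $\sum_{u_j>4J}\sqrt2\,u_je^{-3u_j/(8J)}\le CJ$. Together with (4.7) and (4.8), this proves (4.3). $\square$

**PROOF OF PROPOSITION 2.1.** *Upper bound.* Fix $\rho$. Null sets carry no points almost surely, and we may assume $\Phi_1(A)<\infty$ for all $A$. We cut each $A$ with $\sigma>0$ into pieces to which Lemma 4.2 applies.

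Put $g_0=1$ and $g_{i+1}=2g_i+\delta(g_i)$, stopping at the first index $p$ with $s(g_p)=0$. Since $g_i\ge h_i$, we have $p\le J$. Up to a null set, $A$ is the disjoint union of

$$B_{-1}=A\cap\{w\le1\}\quad\text{and}\quad B_i=A\cap\{g_i<w\le g_{i+1}\},\quad0\le i<p.$$

Discard the null pieces. We claim that

$$\sum_i\phi(H(B_i),\mu(B_i))\le C\Phi_1(A).\tag{4.9}$$

Since $H(B_{-1})\le2+\log(\sigma/\mu(B_{-1}))$, the first piece contributes at most $4+6\sqrt\sigma$, by (2.4). For $i\ge0$ write $b=\mu(B_i)$ and $s_i=s(g_i)\ge b$. Then

$$H(B_i)\le g_{i+1}+g_i+1+\log(\sigma e^{-g_i}/b).$$

If $b>\sigma e^{-g_i}$, this is at most $3g_{i+1}$. Otherwise (2.4) applies to the last two terms. In both cases

$$\phi(H(B_i),b)\le3\phi(g_{i+1},s_i)+2+3\sqrt\sigma\,e^{-g_i/2}.\tag{4.10}$$

Write $d=\delta(g_i)$. If $d\le2g_i$, then $\phi(d,s_i)\le2\phi(g_i,s_i)$. If $d>2g_i$, then $ds_i=dg_i/(e^d-e)\le1$ and $\log(e+d/s_i)\ge d$, so $\phi(d,s_i)\le2$. By subadditivity,

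$$\phi(g_{i+1},s_i)\le4\phi(g_i,s_i)+2.\tag{4.11}$$

The intervals $(g_i/2,g_i]$ are disjoint, and $\sqrt{s(h)/h}+1/\delta(h)$ is nonincreasing. Using (4.1),

$$\sum_{i\ge0}\phi(g_i,s_i)\le2\int_{1/2}^\infty\Big(\sqrt{\frac{s(h)}h}+\frac1{\delta(h)}\Big)dh\le2\Gamma(A)+2J+1.$$

Together with (4.10), (4.11), $p\le J$ and $g_i\ge2^i$, this proves (4.9).

All pieces have the form $A\cap\rho^{-1}(I)$ with $I$ an interval. They form a countable class whose VC dimension is bounded in terms of $v$. Lemma 4.2 and (4.9) give

$$\mathbb E\sup_{A\in\mathcal A}\frac{|N(A)-\mu(A)|}{\Phi_1(A)}\le C_v.$$

Since $\Phi_1\ge1$, the upper bound in (2.5) follows.

*Lower bound.* We may assume that the middle expression in (2.5) is finite and, after rescaling $q$, equal to 1. Then $q\ge1$. For $m\ge0$ put

$$\mathcal A_m=\{2^m\le q<2^{m+1}\},\qquad\sigma_m=\sup_{\mathcal A_m}\mu(A),\qquad b_m=\min\{2^m,4^m/\sigma_m\}.$$

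Lemma 4.3 with $M=2^{m+1}$ provides functions $r_m$ and an absolute constant $C_0$ such that $\sigma_m\le C_04^m$ and $\int r_m\,d\mu\le C_04^m$. If $\mathcal A_m$ is empty, take $r_m=0$. To combine these functions we show that

$$\sum_me^{-\kappa b_m}\le C_1\tag{4.12}$$

for absolute constants $\kappa,C_1\ge1$.

The indices with $\sigma_m\le2^m$ have $b_m=2^m$ and contribute a bounded amount. Divide the others into the sets

$$I_l=\{m:\sigma_m>2^m,\ 2^l\le b_m<2^{l+1}\},\qquad l\in\mathbb Z,\quad2^{l+1}>1/C_0.$$

Let $I$ be a finite subset of $I_l$ whose elements have the same parity. For $m\in I$ choose $A_m\in\mathcal A_m$ with $\mu(A_m)>\sigma_m/2$. Let $B_m$ be $A_m$ with all earlier $A_{m'}$, $m'\in I$, removed. The $B_m$ are disjoint, and

$$\beta_m:=\mu(B_m)\ge4^m2^{-l}\big(\tfrac14-\tfrac1{15}\big)\ge4^m2^{-l}/6>2^m/6.$$

Consider the independent events $G_m=\{N(B_m)-\beta_m\ge2^{m+2}\}$. Write $N(B_m)$ as a sum of $p=\lceil4^{m+2}/\beta_m\rceil$ i.i.d. Poisson variables. We have $p\le1+96\cdot2^l$ and $\beta_m/p\ge1/582$. A Poisson variable with mean at least $1/582$ exceeds its mean by at least one standard deviation with probability bounded away from zero. If all $p$ variables do so, then $G_m$ occurs. Hence

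$$\mathbb P(G_m)\ge e^{-C(1+2^l)}.$$

On $\bigcup_{m\in I}G_m$ let $\tau$ be the largest $m$ for which $G_m$ occurs. The event $\{\tau=m\}$ is independent of $N(A_m\setminus B_m)$. Therefore

$$1\ge\sum_{m\in I}\mathbb E\Big[1_{\{\tau=m\}}\frac{N(A_m)-\mu(A_m)}{q(A_m)}\Big]\ge2\,\mathbb P\Big(\bigcup_{m\in I}G_m\Big).$$

By independence, $\sum_{m\in I}\mathbb P(G_m)\le\log2$. It follows that $\#I_l\le2e^{C(1+2^l)}$, and (4.12) holds with $\kappa=C+1$.

By (4.12),

$$\rho=(C_0C_1)^{-1}\sum_m4^{-m}e^{-\kappa b_m}r_m$$

is a density. Let $A\in\mathcal A_m$ have measure $\sigma>0$. Then $\sigma\rho\ge e^{-a}r_m$ with

$$a=1+\kappa b_m+\log(C_0C_14^m/\sigma)\ge1.$$

Here $a\sigma\le C4^m$ and $a\le C2^m+\log^+(1/\sigma)$. So (4.3) gives $\Phi_1(A)\le C2^m\le Cq(A)$. For a null set, $\Phi_1(A)=1\le q(A)$. $\square$

**PROOF OF PROPOSITION 2.2.** We may assume $\inf_{\mathcal C}q>0$, since otherwise all the expressions are infinite. Write $P=P_{(n)}$ and drop the subscript of the norm. Let $X_1,X_2,\dots$ be i.i.d. with law $P$, let $V_m=\sum_{i\le m}(\delta_{X_i}-P)$, and let $\tau$ be an independent Poisson variable with mean $n$. Then $\Pi=\sum_{i\le\tau}\delta_{X_i}$ is a Poisson process with mean $nP=k_n\mu_n$, and

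$$\Pi-nP=V_\tau+(\tau-n)P.$$

The sequence $\mathbb E\|V_m\|$ is nondecreasing and subadditive. Also $\mathbb P(\tau\ge n)\ge1/2$, $\mathbb E\lceil\tau/n\rceil\le2$, and $(\tau-n)P=\mathbb E(\Pi-nP\mid\tau)$. Consequently

$$\mathbb E\|V_n\|\le2\mathbb E\|V_\tau\|\le4\mathbb E\|\Pi-nP\|,\tag{4.13}$$

$$\mathbb E\|\Pi-nP\|\le2\mathbb E\|V_n\|+\sqrt n\,\|P\|.\tag{4.14}$$

Replacing some sets by their complements, with the same weights, does not change $\|V_n\|$. If a set then occurs twice, we keep the smaller weight. The VC dimension remains bounded in terms of $v$.

For the upper bound in (2.7), fix $\rho$ and choose the set that attains the minimum in (2.6). Then apply (4.13), (2.5) and (2.3).

For the lower bound, choose a set of probability at most $1/2$. By (4.4), $\sqrt nP(A)\le1+C\mathbb E|V_n(A)|$. Then apply (4.14), (2.5) and (2.3).

Finally, suppose that $\mu_n\le\Lambda\mu$. Adding an independent centered Poisson process does not decrease the expected norm. A Poisson process with mean $\Lambda k_n\mu$ is a sum of $\Lambda$ processes with mean $k_n\mu$. Hence (2.5) and (2.3) give

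$$\mathbb E\|\Pi-nP\|\le C_v\Lambda k_n^{1/2}\|\Phi_{k_n}(\cdot\,;\mu,\rho)\|.$$

Now (4.13), (2.7) and $\Phi_{k_n}\ge k_n^{-1/2}$ yield (2.8). $\square$

**PROPOSITION 4.1.** *Assume (B.1). Let $\mathcal E_n(u)\subset\mathcal A$ be classes on which $k_n^{1/2}q\ge u$. Then $\lim_u\limsup_n\Delta_n(\mathcal E_n(u))=0$ if and only if*

$$\lim_{u\to\infty}\limsup_{n\to\infty}\mathbb P\big(\|v_n\|_{\mathcal E_n(u)}>\varepsilon\big)=0\quad\text{for all }\varepsilon>0.\tag{4.15}$$

**PROOF.** One direction follows from (2.7) and Markov's inequality. For the other, suppose that the probability in (4.15) is at most $1/48$, and let $v_n'$ be an independent copy of $v_n$. The difference $v_n-v_n'$ is a sum of independent symmetric terms of norm at most $1/u$. By Jensen's inequality and Fact 4.3,

$$\mathbb E\|v_n\|_{\mathcal E_n(u)}\le\mathbb E\|v_n-v_n'\|_{\mathcal E_n(u)}\le6(1/u+2\varepsilon).$$

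Now use the lower bound in (2.7). $\square$

It remains to pass from (4.15) to couplings. The localization to $E(u)$ and the total variation coupling follow Einmahl (1995). All random objects take values in standard Borel spaces. Regular conditional distributions therefore allow us to extend a coupling of restrictions to the full processes, and to realize it on an enlargement of the given probability space.

**PROOF OF THEOREM 2.1.** By Proposition 4.1, (2.10) is equivalent to (4.15) with $\mathcal E_n(u)=\{q>u\}$.

Assume (4.15). The total variation distance between the laws of $nP_n$ and $N$, restricted to $E(u)$, is at most

$$\mu_n(E(u))^2/n+2\sup_{B\subset E(u)}|\mu_n(B)-\mu(B)|.$$

The first term compares a binomial with a Poisson number of points, and the second compares two Poisson processes. Both tend to 0 by (B.2) and (B.3). So we can couple the two restrictions to agree with probability tending to 1. When they agree, $v_n-(N_n-\mu)=\mu-\mu_n$ on $\{q\le u\}$, and the weighted norm of this difference tends to 0.

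In particular the finite-dimensional distributions converge. Passing through finite subclasses gives

$$\mathbb P(\|N-\mu\|_{\{q>u\}}>\varepsilon)\le\limsup_n\mathbb P(\|v_n\|_{\{q>u\}}>\varepsilon).\tag{4.16}$$

Thus both processes are negligible on $\{q>u\}$ when $u$ is large. A diagonal choice $u=u_n\to\infty$ gives (2.9).

Conversely, assume (2.9). Given $\varepsilon>0$, fix $n$ such that the error exceeds $\varepsilon$ with probability at most $\varepsilon$. Since $|v_n|\le n$, we have $\lim_u\|N_n-\mu\|_{\{q>u\}}\le\varepsilon$ with probability at least $1-\varepsilon$. The law of $N_n$ does not depend on $n$, so $\|N-\mu\|_{\{q>u\}}\to0$ almost surely. This, (2.9) and the triangle inequality give (4.15). $\square$

**PROOF OF PROPOSITION 3.1.** Null sets may be discarded. For the upper bound, fix $\rho$ and a finite subclass with union $U$, and put $\rho'=(\rho+1_U/\mu(U))/2$. By Lemma 2.1(c), passing to $\rho'$ multiplies $\Gamma$ by at most 3. Since $\rho'$ is bounded away from zero on $U$, the numbers $J_k(A)$ for $\rho'$ are bounded in $k$ on this subclass. Apply (2.5) to $k\mu$, divide by $k^{1/2}$, and let $k\to\infty$. The central limit theorem and Fatou's lemma give the bound for the subclass. Monotone convergence gives it for $\mathcal A$.

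For the lower bound let $G=\mathbb E\|W\|_{\mathcal A}<\infty$. The majorizing measure theorem of Talagrand (1987) provides a probability measure $\pi$ on $\mathcal A$ such that, for every $A$,

$$\int_0^\infty\sqrt{\log(1/p_A(y))}\,dy\le CGq(A),\qquad p_A(y)=\pi\Big\{A':\Big\|1_A-\frac{q(A)}{q(A')}1_{A'}\Big\|_{L^2(\mu)}\le y\Big\}.$$

Put $\rho=\sum_{A'}\pi(\{A'\})1_{A'}/\mu(A')$.

Fix $A$ and $0<y\le\sqrt\sigma/2$. Each $A'$ counted in $p_A(y)$ has $\mu(A\setminus A')\le y^2$. Projecting $1_A$ onto the span of $1_{A'}$ gives $\sigma-\sigma^2/\mu(A')\le\sigma/4$, so $\mu(A')\le2\sigma$. By Markov's inequality, outside a subset of $A$ of measure at most $2y^2$, each point of $A$ is covered by such sets of total $\pi$-mass at least $p_A(y)/2$. At these points $\sigma\rho\ge p_A(y)/4$. Thus $s(h)\le2y^2$ for $h\ge\log(4/p_A(y))$.

By Fubini's theorem,

$$\int_0^\infty\sqrt{\frac{s(h)}h}\,dh\le2\int_0^{\sqrt\sigma}\sqrt{\log(4/p_A(z/2))}\,dz\le C\big(\sqrt\sigma+Gq(A)\big).$$

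Since $\sqrt\sigma\le CGq(A)$, the lower bound follows. $\square$

**PROOF OF THEOREM 3.1.** Put $\mathcal T(u)=\{q>u\}\cup\{q<1/u\}$. We show that both sides of the equivalence amount to

$$\lim_{u\to\infty}\limsup_{n\to\infty}\mathbb P(\|v_n\|_{\mathcal T(u)}>\varepsilon)=0\quad\text{for all }\varepsilon>0.\tag{4.17}$$

*Step 1: (4.17) is equivalent to (3.3) and (3.4).* Let $\mathcal D_n(u)=\{q\le uk_n^{-1/2}\}$. For fixed $u$ and large $n$, we have $\mathcal T(u)=\mathcal C_n(u)\cup\mathcal D_n(u)$. If no observation falls in $E(uk_n^{-1/2})$, then $v_n=-k_n^{1/2}\mu_n$ on $\mathcal D_n(u)$. Hence (3.3), (3.4) and Proposition 4.1 imply (4.17).

Conversely, (4.17) gives (3.3) by Proposition 4.1. For fixed $u$, the class $\mathcal D_n(u)$ eventually lies in any given $\mathcal T(u')$. So $\|v_n\|_{\mathcal D_n(u)}\to_P0$, and therefore

$$\sup_{A\in\mathcal D_n(u)}|nP_n(A)-nP_{(n)}(A)|\to_P0.$$

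By (B.4), $P_{(n)}(E(1))\to0$. A binomial variable whose variance is bounded away from zero cannot concentrate at one integer. Hence $\sup_{\mathcal D_n(u)}nP_{(n)}(A)\to0$. With probability tending to 1, no observation then falls in $E(uk_n^{-1/2})$. This gives the first part of (3.4). The second part follows because $v_n=-k_n^{1/2}\mu_n$ on that event.

*Step 2: bounded weights.* The covariance of $v_n$ is

$$\mu_n(A\cap A')-(k_n/n)\mu_n(A)\mu_n(A'),$$

and its summands are bounded by $k_n^{-1/2}$. By (B.4) and Lindeberg's theorem, its finite-dimensional distributions converge to those of $W$.

Fix $u$ and $L>\limsup_n\mu_n(E(u))$. Let $\omega(f,\gamma)$ be the supremum of $|f(A)-f(A')|$ over $A,A'\in\{q\le u\}\cup\{\emptyset\}$ with $\mu(A\triangle A')\le\gamma$. The corresponding differences $A\setminus A'$ form a VC class. By (B.4) they have $\mu_n$-measure at most $2\gamma$ for large $n$. Apply (4.13) with unit weights, and then the first bound in (4.2) with $s=2\gamma k_n$ and $h=\log(e+L/\gamma)$. We obtain

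$$\limsup_n\mathbb E\,\omega(v_n,\gamma)\le C_v\sqrt{\gamma\log(e+L/\gamma)}.\tag{4.18}$$

By Fatou's lemma on finite subclasses, $\mathbb E\,\omega(W,\gamma)$ obeys the same bound.

By (B.1) and (B.2), the class $\{q\le u\}$ is totally bounded in $L^1(\mu)$. Hence $W$ is a.s. bounded on it. Couple $v_n$ and $W$ on a finite net by Skorohod's theorem, and let the mesh tend to zero slowly. By (4.18), this yields Wiener processes with $\sup_{\{q\le u\}}|v_n-W_n|\to_P0$. In particular,

$$\|v_n-W_n\|_{\{1/u\le q\le u\}}\to_P0.\tag{4.19}$$

*Step 3: (4.17) implies (3.2).* As in (4.16), condition (4.17) gives $\|W\|_{\mathcal T(u)}\to_P0$. Together with Step 2, this shows that $\|W\|_{\mathcal A}<\infty$ almost surely. Combining it with (4.17), (4.19) and a diagonal choice of $u$ gives (3.2). The convergence of $\|v_n\|_{\mathcal A}$ in distribution follows.

*Step 4: (3.2) implies (4.17).* By the triangle inequality, it suffices to show that $\|W\|_{\mathcal T(u)}\to0$ almost surely. On $\{q>u\}$ this follows as in the proof of Theorem 2.1, because $|v_n|\le n$.

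For the small weights, fix $\varepsilon<1/4$ and an $n$ such that the error in (3.2) exceeds $\varepsilon$ with probability at most $\varepsilon$. Take an independent copy $(v_n',W_n')$ of $(v_n,W_n)$, and put $D=v_n-v_n'$ and $V=W_n-W_n'$. Then $V$ has the law of $\sqrt2W$, and $D$ takes values in the lattice $k_n^{-1/2}\mathbb Z$. With probability at least $1-2\varepsilon$,

$$|V(A)-D(A)|\le2\varepsilon q(A)\quad\text{for all }A\in\mathcal A.\tag{4.20}$$

For normal variables with variance bounded away from zero, the probability of lying within $\eta$ of this lattice tends to zero uniformly as $\eta\downarrow0$. So (4.20) forces $\mu(A)\to0$ as $q(A)\to0$. By the bound (4.18) for $W$, with $A'=\emptyset$, we get $\sup_{\{q<\eta\}}|V|\to0$ almost surely as $\eta\downarrow0$.

On the event (4.20) we therefore have $|D(A)|<k_n^{-1/2}$, and hence $D(A)=0$, for all $A$ of sufficiently small weight. Thus

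$$\lim_{u\to\infty}\|V\|_{\{q<1/u\}}\le2\varepsilon$$

with probability at least $1-2\varepsilon$. The law of $V$ does not depend on $\varepsilon$, so this limit is zero almost surely. $\square$

## REFERENCES

Alexander, K.S. (1987a). Central limit theorems for stochastic processes under random entropy conditions. *Probab. Theory Related Fields* 75, 351–378.

Alexander, K.S. (1987b). The central limit theorem for empirical processes on Vapnik–Červonenkis classes. *Ann. Probab.* 15, 178–203.

Arcones, M.A. (1999). Weak convergence for the row sums of a triangular array of empirical processes indexed by a manageable triangular array of functions. *Electron. J. Probab.* 4, no. 7.

Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* 50, 397–417.

Einmahl, J.H.J. (1995). Poisson and Gaussian approximation of weighted local empirical processes. Report, Eindhoven University of Technology. Published in *Stochastic Process. Appl.* 70 (1997), 31–58. We follow the numbering of the report.

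Einmahl, U. and Mason, D.M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* 107, 283–311.

Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 503–522.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34, 1143–1216.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

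Park, J. and Pham, H.T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* 199, 1293–1321.

Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* 126, 103–153.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159, 99–149.

Talagrand, M. (2006). Selector processes on classes of sets. *Probab. Theory Related Fields* 135, 471–486.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
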